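# Electrostatic and Coplanar Regimes of Optimal q-Space Sampling for Single-Fiber Voxels at High b-Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient directions in diffusion MRI are usually spread over the sphere by electrostatic repulsion. Consagra, Venkataraman and Zhang choose them instead by minimizing a Bayes risk summed over voxels, and find that they remain well spread. This paper asks whether the criterion enforces this. We study single-fiber voxels with a stick response, a Gaussian amplitude, and known axes that are uniformly distributed, so that no direction is preferred. For a fixed budget $M$, as the b-value grows and the signal-to-noise ratio vanishes, optimal designs approach the minimizers of a Coulomb energy. If instead the prior variance is at least 100 times the noise variance, then for all sufficiently large $b$ the unique optimal design, up to symmetry, consists of $M$ equally spaced directions in one plane. When the variance ratio is at least $10^5$, greedy selection over the whole sphere is also coplanar for large $b$. Finally, let $M$ and $b$ grow together at a fixed ratio of at least 100. Optimal designs equidistribute if $M/\sqrt b\to\infty$, while if $M/\sqrt b\to0$ every limiting distribution gives mass at least $1/3$ to one great circle.

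## I. Introduction

A single-shell diffusion MRI (dMRI) experiment measures every voxel along the same $M$ gradient directions. These are commonly obtained by electrostatic repulsion (ESR), which treats each direction as an antipodal pair of charges [2]. The usual justification is symmetry: fibers run in all directions, so the measurements should too.

Consagra, Venkataraman and Zhang [1] replace this analogy with a statistical criterion. Each voxel receives a low-rank Gaussian process prior, and directions are selected greedily to reduce the expected integrated squared error summed over a region. They report that their designs have about the same electrostatic energy as ESR. On this basis they expect the designs to be dispersed enough for standard eddy-current correction. Their criterion, however, contains no explicit repulsion. This raises a question: **if all fiber orientations are equally common, must the optimal shared directions be dispersed, and does the criterion have anything to do with electrostatics?** We answer it for rank-one single-fiber priors at high b-value.

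Dispersed schemes have been supported before, through the tensor model [3], [4] and through angular separation [5]. The closest mathematical work concerns zones, the neighborhoods of great circles. Steinerberger [6] relates their pairwise overlaps to Riesz energies. Jiang and Polyanskii [7] proved Fejes Tóth's conjecture that equally spaced zones through a common axis cover the sphere with the least total width. Kunisky [8] conjectured that this arrangement also maximizes the area covered by zones of equal width. Bakaev and Polyanskii [9] bound partial coverings by planks using a volume-preserving form of Bang's argument [10], which we also use.

Noise separates our problem from these, because a second look at a fiber still has value. The risk turns out to be the expected area missed by zones of random, unequal widths, and the best arrangement depends on the noise level. To our knowledge, this dependence has not been studied. Our contributions are as follows.

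1. We derive a Coulomb energy from the criterion of [1] in the limit of high b-value and low signal-to-noise ratio (SNR).
2. Above an SNR threshold that does not depend on $M$, we find the exact optimal design for every $M$ and all sufficiently large $b$. It is coplanar. Above a larger threshold, so is the greedy design. The main tool is an inequality for planar strips of unequal widths.
3. Above the first threshold, we show that $\sqrt b$ is the order of the budget at which optimal designs become equidistributed.

Section II gives the model and the results. Section III compares two six-direction schemes, and Section IV discusses the limits of the analysis. Proofs are in the supplemental material that follows.

## II. Methods

### A. Statistical Model and Design Criterion

We label a voxel by its fiber axis $v\in\mathbb S^2$, which is known from its prior. Its signal is
$$X_v(p)=\mu_v(p)+\xi_v\exp\{-b\,d_\parallel(p\cdot v)^2\},\qquad \xi_v\sim\mathcal N(0,\rho).$$
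The mean $\mu_v$ is known and arbitrary. The second term is a stick response with diffusivity $d_\parallel$ and uncertain amplitude. Observations carry independent $\mathcal N(0,\sigma^2)$ errors. This is the model of [1] with rank one. Put
$$\beta=2b\,d_\parallel,\qquad s=\rho/\sigma^2 .$$

For a design $P=(p_1,\dots,p_M)$, let $y_i(v)=s\,e^{-\beta(p_i\cdot v)^2}$ and $S=\sum_i y_i$. The posterior variance of $\xi_v$ is $\rho/(1+S(v))$. We take the axes in the region to be uniformly distributed. Up to a constant factor, the multi-voxel objective of [1] is then
$$R(P)=\frac1{4\pi}\int_{\mathbb S^2}\frac{dv}{1+S(v)} .\tag{1}$$
A design is *optimal* if it minimizes $R$ over $(\mathbb S^2)^M$. We identify designs that differ by a rotation, a relabeling, or sign changes.

### B. Redundancy

The gain from all the measurements falls short of the sum of their separate gains by
$$D=\sum_i\frac{y_i}{1+y_i}-\frac S{1+S}=\sum_{i\ne j}\frac{y_iy_j}{(1+y_i)(1+S)}.\tag{2}$$
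We define the *redundancy* of $P$ as $H(P)=\frac\beta2\int_{\mathbb S^2}D\,dv$. The integral of $y_i/(1+y_i)$ does not depend on $p_i$, so
$$R(P)=\text{const}+\frac{H(P)}{2\pi\beta}.$$
Optimal designs are therefore the minimizers of $H$.

### C. Optimal Sampling at Low SNR

Let $\theta_{ij}$ be the angle between $p_i$ and $p_j$, and define
$$\mathcal E(P)=\sum_{i<j}\frac1{\sin\theta_{ij}}=\sum_{i<j}\frac{\sqrt2}{\|p_ip_i^\intercal-p_jp_j^\intercal\|_F}.$$
This is the Coulomb energy of the normalized b-matrices, one of the projective Riesz energies of [11]. It is close to, but not the same as, the ESR energy, whose pair potential is
$$|p_i-p_j|^{-1}+|p_i+p_j|^{-1}=\frac{\sqrt{1+\sin\theta_{ij}}}{\sin\theta_{ij}}.$$

**Theorem 1.** *Fix $M\ge2$.*

*(a) For each $s>0$ there is $c=c(s)>0$ such that $H(P)\to4c\,\mathcal E(P)$ as $\beta\to\infty$, for every fixed $P$ with no two directions parallel and no three coplanar.*

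*(b) Let $\beta_n\to\infty$ and $0<s_n\to s\in[0,\infty)$. Every limit point $P$ of the corresponding optimal designs satisfies*
$$\mathcal E(P)\le(1+s)(1+Ms)\min\mathcal E .$$
*In particular, $P$ minimizes $\mathcal E$ if $s_n\to0$.*

### D. Optimal Sampling at High SNR

Part (a) suggests that electrostatics governs the problem at every SNR. The designs it excludes, however, can do better. Define the *fan* $F_M$ by
$$p_j=\big(\cos(\pi j/M),\ \sin(\pi j/M),\ 0\big),\qquad j=1,\dots,M .$$

**Theorem 2.** *Let $s\ge100$ and $M\ge2$. There is $\beta_0(M,s)$ such that, for all $\beta\ge\beta_0$, the fan $F_M$ is the unique optimal design.*

A direction informs only those voxels whose axes lie in a thin zone around its equator. Any two zones cross, and each crossing wastes information. The fan places all crossings at the same two points, where further overlap costs little.

### E. Greedy Selection

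Consider the greedy rule of [1] with the whole sphere as candidate set. The direction $p_1$ is arbitrary, and $p_{m+1}$ is any minimizer of $p\mapsto R(p_1,\dots,p_m,p)$.

**Theorem 3.** *Let $s\ge10^5$ and $M\ge2$. For all sufficiently large $\beta$, depending on $M$ and $s$, the first $M$ directions of every greedy sequence lie on one great circle.*

### F. Extension to Growing Budgets

Let $\nu_P=\frac1{2M}\sum_i(\delta_{p_i}+\delta_{-p_i})$ be the distribution of the directions.

**Theorem 4.** *Fix $s>0$, let $M_n,\beta_n\to\infty$, and let $P_n$ be corresponding optimal designs.*

*(a) If $M_n/\sqrt{\beta_n}\to\infty$, then $\nu_{P_n}$ converges weakly to the uniform distribution.*

*(b) If $M_n/\sqrt{\beta_n}\to0$ and $s\ge100$, then every weak limit point of $\nu_{P_n}$ gives mass at least $2/3$ to a great circle or at least $1/3$ to an antipodal pair. In either case some great circle has mass at least $1/3$.*

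## III. Comparison of Two Schemes

Take $M=6$. Since $\sum_{i,j}(p_i\cdot p_j)^2\ge M^2/3$, the average of $\cos^2\theta_{ij}$ over pairs is at least $1/5$. Jensen's inequality gives $\mathcal E\ge15\sqrt5/2$, with equality for the six axes of the icosahedron. The familiar icosahedral scheme thus minimizes the low-SNR energy.

By Theorem 1(a), its redundancy tends to $30\sqrt5\,c>67c$ as $\beta\to\infty$. For $s\ge100$, Lemmas 1, 4 and 5 below show that the limiting redundancy of the fan is less than $48c$. The fan therefore removes more than a quarter of the redundancy.

## IV. Conclusion and Discussion

The criterion of [1] does not enforce dispersion, even in a perfectly isotropic region. In the single-fiber model at high b-value, it yields a Coulomb energy when the data are noisy. It yields a coplanar design when the data are precise and sparse.

We do not recommend coplanar acquisition. It cannot distinguish a fiber from its mirror image in the sampling plane, and it is optimal only because the prior fixes each axis. If later processing needs dispersed directions, dispersion should be imposed as a constraint.

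The results are asymptotic, and we give no numerical value for $\beta_0$. For scale, $b=3000$ s/mm² and $d_\parallel=2\times10^{-3}$ mm²/s give $\sqrt\beta\approx3.5$. Theorem 4 suggests, but does not prove, that budgets of 15 or 20 are then on the dispersed side, in line with [1]. We do not claim that the constants $100$, $10^5$ and $1/3$ are sharp. Intermediate SNR and priors with several comparable eigenvalues remain open.

## Supplemental Material

### S1. Random Zones

We use the standard race between exponential variables. Let $E_0,E_1,\dots$ be independent standard exponentials, and put
$$W_i=\sqrt{\big(\log(sE_0/E_i)\big)_+},\qquad a=\mathbb EW_1^2,\qquad c=\mathbb EW_1W_2 .$$
Given $E_0$, the $W_i$ are i.i.d. Hence $c=\mathbb E\big(\mathbb E[W_1\mid E_0]\big)^2\ge(\mathbb EW_1)^2>0$.

**Lemma 1.** *If $y_i=se^{-t_i^2}$ and $N=\#\{i:|t_i|<W_i\}$, then*
$$D=\mathbb E(N-1)_+ .\tag{3}$$
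*Moreover, $\mathbb E\max_{i\le k}W_i^2=\log(1+ks)$. For $L=\log s>0$,*
$$a-c\le\frac{\pi^2}{12L}+\frac{4.057}{L^2}.\tag{4}$$
*If $s\ge100$, then*
$$\frac{2(a+c)}\pi<\frac{4c}3,\qquad \frac{4c}\pi(k-1)>\Big(\pi-\frac4\pi\Big)\log(1+ks)\quad(k\ge3).\tag{5}$$

*Proof.* We have $|t_i|<W_i$ exactly when $E_i<E_0y_i$. This event has probability $y_i/(1+y_i)$, and $\Pr(N=0)=\mathbb Ee^{-E_0S}=1/(1+S)$. This proves (3). Likewise $\Pr(\max_{i\le k}W_i^2>t)=ks/(ks+e^t)$, whose integral over $t>0$ is $\log(1+ks)$.

Write $W_1^2=(L+\Lambda)_+$, where $\Lambda$ is standard logistic. Then $\mathbb E\Lambda^2=\pi^2/3$ and $\mathbb E\Lambda_-^3=\frac92\zeta(3)$. For real $x$,
$$\big(\sqrt{(1+x)_+}-1\big)^2\le\tfrac14x^2+\tfrac34x_-^3 .$$
On $[-1,0]$ this follows from the convexity of $(1+\sqrt{1+x})^{-2}$, and elsewhere it is immediate. Taking $x=\Lambda/L$ and using $a-c\le\mathbb E(W_1-\sqrt L)^2$ gives (4).

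For $s\ge100$ we obtain $a-c<0.37$ and $c>\log101-0.37>4.24$. Together with $\log(1+ks)\le a+\log k$, these give the first inequality in (5), and the second for $k=3$. Each unit increase in $k$ adds more than $5$ to the left side and less than $1$ to the right. ∎

By (3), deleting directions never increases $D$.

### S2. Overlap of Strips in the Plane

Let $u(\theta)=(\cos\theta,\sin\theta)$. For $k\ge2$ angles $\theta_i$ that are distinct modulo $\pi$, offsets $h_i$, and half-widths $w_i\ge0$, define
$$Z_i=\{x\in\mathbb R^2:|x\cdot u(\theta_i)-h_i|<w_i\},\qquad N=\sum_i\mathbf 1_{Z_i},$$
$$O(\theta,h,w)=\int_{\mathbb R^2}(N-1)_+\,dx,\qquad Q(\theta,h)=\mathbb E\,O(\theta,h,W).$$
By (3), $Q$ is the integral of $D$ with $t_i=x\cdot u(\theta_i)-h_i$. By (2), it is smooth. It is even in $h$, and a translation of the plane lets us assume $h_1=h_2=0$.

**Lemma 2.** *For all widths, $O(\theta,h,w)\ge O(\theta,0,w)$. Moreover, there is $\kappa=\kappa(\theta,s)>0$ such that, if $h_1=h_2=0$,*
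$$Q(\theta,h)\ge Q(\theta,0)+\kappa\min(1,|h|^2).$$

*Proof.* The case $k=2$ is trivial. For $k\ge3$ we use a chordal-graph Bonferroni inequality [12], chosen to be exact at $h=0$.

The points $U_i=u(2\theta_i)$ are the vertices of a convex polygon. Let $\psi$ be the least concave function on it with $\psi(U_i)=w_i^2$. Triangulate the polygon by diagonals so that $\psi$ is affine on each triangle.

For a vertex set $J$, let $n_1(J)$ and $n_2(J)$ count the edges and triangles with all vertices in $J$. Building the triangulation one triangle at a time shows that $|J|-n_1(J)+n_2(J)$ is the number of components of the graph induced on $J$. With $J=\{i:x\in Z_i\}$, this gives
$$(N(x)-1)_+\ge n_1(J)-n_2(J),\tag{6}$$
with equality if $J$ is empty or connected.

Suppose $h=0$. There is an affine function $\ell_x$ with $\ell_x(U_i)=(x\cdot u(\theta_i))^2$. Thus $J$ is the set of vertices in the convex set $C=\{\psi>\ell_x\}$. Each point of $C$ has a positive barycentric coordinate at some vertex of $J$. If $J$ split into two nonempty parts with no edge between them, $C$ would split into two disjoint, nonempty, relatively open sets. This is impossible, so (6) is an equality at $h=0$.

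The area $|Z_i\cap Z_j|=4w_iw_j/|\sin(\theta_i-\theta_j)|$ does not depend on $h$. Integrating (6) therefore gives
$$O(\theta,h,w)-O(\theta,0,w)\ge\sum_f\big(T_f(0)-T_f(h)\big),$$
where $T_f(h)=|\bigcap_{i\in f}Z_i|$ and $f$ runs over the triangles.

For each $f$, fix a nontrivial relation $\sum_{i\in f}\gamma_iu(\theta_i)=0$, and put $z_f=\sum_{i\in f}\gamma_ih_i$. Up to a positive factor depending on $\theta$, $T_f(h)$ is the convolution of the indicators of the three intervals $[-|\gamma_i|w_i,|\gamma_i|w_i]$, evaluated at $z_f$. This convolution is even and nonincreasing in $|z_f|$. The first claim follows.

The numbers $|\gamma_i|$ satisfy the strict triangle inequalities. If all $w_i\in[1,1+\eta]$ with $\eta$ small, so do the numbers $|\gamma_i|w_i$, with a uniform margin. The convolution then equals a constant minus $z_f^2$ on a fixed neighborhood of $0$. Hence $T_f(0)-T_f(h)\ge\kappa'\min(1,z_f^2)$.

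If every $z_f$ vanishes, all the central lines are concurrent, because adjacent triangles share two lines. With $h_1=h_2=0$ this forces $h=0$, so $\sum_fz_f^2\ge\kappa''|h|^2$. There are finitely many triangulations, and $W\in[1,1+\eta]^k$ has positive probability. The second claim follows. ∎

**Lemma 3.** *For all widths, $O(\theta,0,w)$ is convex in $\theta$ on $\{\theta_1<\dots<\theta_k<\theta_1+\pi\}$. Up to rotation, $Q(\theta,0)$ is minimized only by equally spaced angles, and its Hessian there is positive definite once $\theta_1$ is fixed.*

*Proof.* Discard empty strips. The derivative of $O$ in $\theta_i$ is the integral of the normal velocity over the part of $\partial Z_i$ covered by other strips. That part is a finite union of intervals with smoothly moving endpoints, so $\nabla O$ is locally Lipschitz. It suffices to show that, for almost every $\theta$, the second derivative $\ddot O$ in any direction $\dot\theta=\zeta$ is nonnegative.

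Let $w_*=\max w_i$, and identify opposite points on each circle about the origin. At radius $r>w_*$, after a quarter turn, strip $i$ cuts out an arc of $\mathbb R/\pi\mathbb Z$ with center $\theta_i$ and half-length $\alpha_i=\arcsin(w_i/r)$. If $U(r)$ is the length of the union of these arcs, then
$$O=\text{const}+2\int_{w_*}^\infty\Big(2\sum_i\alpha_i-U(r)\Big)r\,dr .$$

*Events.* As $r$ decreases the arcs grow, and wider arcs grow faster, since $-r\alpha_i'=\tan\alpha_i$. For almost every $\theta$, the crossings of boundary lines have distinct radii, apart from the symmetry $x\mapsto-x$, and none has radius $w_*$. The structure of the union then changes through a locally constant list of events. Each event involves two arcs $i,j$, with centers lifted so that $\theta_i<\theta_j$. There are two kinds.

- *Closing:* a gap between the two arcs disappears. Here $\theta_j-\theta_i=\alpha_i+\alpha_j$. Put $\tau=\tan\alpha_i+\tan\alpha_j$.
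- *Overtaking:* the wider arc takes over an endpoint of a component of the union. Here $\theta_j-\theta_i=|\alpha_i-\alpha_j|$. Put $\tau=|\tan\alpha_i-\tan\alpha_j|$.

For event $\ell$, write $r_\ell$ for its radius and $\Delta_\ell=\zeta_j-\zeta_i$. Differentiating its defining equation gives $\dot r_\ell=-r_\ell\Delta_\ell/\tau_\ell$.

The derivative $\dot U(r)$ is the sum, over components, of the velocity of the right endpoint minus that of the left. It vanishes for large $r$. As $r$ decreases, it jumps by $\Delta_\ell$ at a closing and by $-\Delta_\ell$ at an overtaking. With these signs, $\dot O=-\sum_\ell\pm\Delta_\ell(r_\ell^2-w_*^2)$, and therefore
$$\tfrac12\ddot O=\sum_{\text{closings}}\frac{r_\ell^2\Delta_\ell^2}{\tau_\ell}-\sum_{\text{overtakings}}\frac{r_\ell^2\Delta_\ell^2}{\tau_\ell}.\tag{7}$$

*Charging overtakings to closings.* Until the circle is covered, we keep in each component a chain of arcs with increasing centers and three properties:

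- it runs from the arc giving the left endpoint to the arc giving the right endpoint;
- consecutive arcs are linked by an earlier closing;
- every other arc of the component lies strictly inside a wider one.

Initially each chain is a single arc. At a closing we concatenate two chains.

Suppose arc $i$ overtakes arc $j$ at a right endpoint, at radius $r$; left endpoints are symmetric. Arc $i$ is not strictly inside another arc, so it is on the chain. Delete the part of the chain after $i$. The deleted arcs have centers to the right of $\theta_i$ and do not extend past arc $i$. They therefore lie strictly inside it at all smaller radii, and the three properties persist.

The center differences $\delta_\ell$ of the deleted links sum to $\alpha_i-\alpha_j<\pi/2$. Since the tangent is superadditive on $[0,\pi/2)$,
$$\sum_{\text{deleted}}\tau_\ell\le\sum_{\text{deleted}}\tan\delta_\ell\le\tan(\alpha_i-\alpha_j)\le\tan\alpha_i-\tan\alpha_j .$$
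Their $\Delta_\ell$ sum to $\zeta_j-\zeta_i$, and their radii exceed $r$. By Cauchy–Schwarz, the term of this overtaking in (7) is at most the sum of the terms of the deleted closings. Each closing is deleted at most once, so $\ddot O\ge0$.

*The minimizer.* The $W_i$ are exchangeable. Hence $Q(\theta,0)$ is a convex, cyclically invariant function of the $k$ angular gaps, and equal gaps minimize it. For nearly equal gaps and $w\in[1,1+\eta]^k$, the only events are the $k$ closings between neighbors. There (7) gives $\ddot O\ge\kappa\sum_i(\zeta_{i+1}-\zeta_i)^2$. These widths have positive probability, which proves the Hessian claim. Uniqueness follows by convexity. ∎

Let $Q_k$ be the value of $Q$ for $k$ equally spaced concentric strips. By Lemmas 2 and 3, it is the minimum of $Q$. Note that $Q_2=4c$.

**Lemma 4.** *There are numbers $2(a+c)/\pi=A_2\ge A_3\ge\dots\ge4c/\pi$ such that*
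$$A_kk^2-\Big(\pi-\frac4\pi\Big)\log(1+ks)\le Q_k\le A_kk^2 .$$
*If $s\ge100$, then $Q_k>A_M(k^2-k+1)$ for $2\le k\le M$.*

*Proof.* On the ray of angle $\phi+\pi/2$, strip $j$ reaches radius $r_j=W_j/|\sin(\phi-\theta_j)|$. Thus $O=\int_0^\pi(\sum_jr_j^2-\max_jr_j^2)\,d\phi$.

For $x\in(0,1)$, let $d_1\le d_2\le\cdots$ be the distances from $x$ to the integers, so that $(j-1)/2\le d_j\le j/2$. Using exchangeability and $\sum_{j=1}^k\csc^2(\phi-\pi j/k)=k^2\csc^2k\phi$, we get
$$Q_k=\pi\int_0^1\Big[ak^2\csc^2\pi x-\mathbb E\max_{j\le k}W_j^2\csc^2\frac{\pi d_j}k\Big]dx .$$
Define the nonincreasing sequence
$$A_k=\pi\int_0^1\Big[a\csc^2\pi x-\mathbb E\max_{j\le k}\frac{W_j^2}{\pi^2d_j^2}\Big]dx .$$
The two bounds on $Q_k$ follow from Lemma 1 and the inequality $0\le\csc^2t-t^{-2}\le1-4/\pi^2$ on $(0,\pi/2]$. The value of $A_2$ follows from
$$\int_0^1\Big[\frac{\pi^2}{\sin^2\pi x}-\frac1{x^2}-\frac1{(1-x)^2}\Big]dx=2,\qquad\int_0^1\min\Big\{\frac{w_1^2}{x^2},\frac{w_2^2}{(1-x)^2}\Big\}dx=2w_1w_2 .$$

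For $n$ strips, $(N-1)_+\ge\sum_{i<n}\mathbf 1_{Z_i\cap Z_{i+1}}$. Hence $A_nn^2\ge Q_n\ge4c(n-1)/\sin(\pi/n)$, and letting $n\to\infty$ gives $A_k\ge4c/\pi$.

The last claim follows from (5). For $k=2$ it follows from $4c>3A_2$. For $k\ge3$, the logarithmic term is less than $A_M(k-1)$. ∎

### S3. Fixed Budgets

Let $P(\theta,h)$ be the design with
$$p_i=\Big(\sqrt{1-h_i^2/\beta}\;u(\theta_i),\ -h_i/\sqrt\beta\Big).$$
Parametrizing the upper hemisphere by $v=(x/\sqrt\beta,\sqrt{1-|x|^2/\beta})$ gives
$$H(P(\theta,h))=\int_{|x|<\sqrt\beta}\frac{D\,dx}{\sqrt{1-|x|^2/\beta}},\tag{8}$$
where $D$ is evaluated at $t_i=\sqrt{1-h_i^2/\beta}\;x\cdot u(\theta_i)-h_i\sqrt{1-|x|^2/\beta}$.

**Lemma 5.** *Fix $M$ and $s$, and let $\beta\to\infty$.*

*(a) $H(P(\theta,h))\to Q(\theta,h)$, together with two derivatives, locally uniformly where the angles are distinct modulo $\pi$.*

*(b) Suppose $H(P_n)$ is bounded along a sequence $\beta_n\to\infty$. Along a subsequence, there are blocks $I\subset\{1,\dots,M\}$ of size at least two such that each pair of indices lies in exactly one block. The directions in block $I$ form a rotated copy of $P(\theta^{I,n},h^{I,n})$, where $(\theta^{I,n},h^{I,n})$ converges to a point $(\theta^I,h^I)$ with distinct angles. Moreover,*
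$$\liminf H(P_n)\ge\sum_IQ(\theta^I,h^I)\ge\sum_IQ_{|I|}.$$

*Proof.* (a) By (2), each term of $D$ contains a factor $y_iy_j$ with $i\ne j$. So $D$ and its first two derivatives in $(\theta,h)$ are bounded by $Ce^{-\kappa|x|^2}$, locally uniformly. Apply dominated convergence to (8) on $|x|\le\sqrt\beta/2$. The remainder is $O(\beta e^{-\kappa\beta/4})$.

(b) Pass to a subsequence along which $P_n$ converges. No two limiting directions are parallel. Otherwise, (8) for that pair and Fatou's lemma would give $H(P_n)\to\infty$.

Let $v_{ij}$ be a unit normal to $p_i$ and $p_j$. We may assume that every $\sqrt\beta\,p_m\cdot v_{ij}$ converges in $[-\infty,\infty]$. Let $I_{ij}$ be the set of $m$ for which the limit is finite. For distinct $l,m\in I_{ij}$ we have $v_{lm}=\pm v_{ij}+O(\beta^{-1/2})$, and so $I_{lm}=I_{ij}$. These sets are the blocks. Rotating $v_{ij}$ to the pole gives the stated form, with $h_i=h_j=0$.

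For different blocks, the distance between the pairs $\pm v_{ij}$, multiplied by $\sqrt\beta$, tends to infinity. Choose one such pair per block. For fixed $t$, the caps of radius $t/\sqrt\beta$ around them are eventually disjoint. On the caps of block $I$, delete all directions outside $I$. Letting $n\to\infty$ and then $t\to\infty$ proves the inequality. ∎

**Proof of Theorem 1.** (a) We have $0\le\binom N2-(N-1)_+\le\binom N3$ and $\mathbb E\binom N3\le6\sum_{i<j<l}y_iy_jy_l$. If no three directions are coplanar, the last sum is exponentially small in $\beta$, uniformly in $v$. By Lemma 5(a), each pair contributes $4c/\sin\theta_{ij}$ in the limit.

(b) Put $K_\beta(P)=\frac\beta{2\pi s^2}\sum_{i<j}\int y_iy_j\,dv$, which does not depend on $s$. By (2),
$$\frac{K_\beta(P)}{(1+s)(1+Ms)}\le\frac{H(P)}{2\pi s^2}\le K_\beta(P).$$
Apply the change of variables in (8) to each pair. It gives $K_\beta(P')\to\mathcal E(P')$ for a fixed minimizer $P'$ of $\mathcal E$. By Fatou's lemma, it also gives $\liminf K_{\beta_n}(P_n)\ge\mathcal E(P)$ when $P_n\to P$. Now use $H(P_n)\le H(P')$. ∎

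**Proof of Theorem 2.** Suppose there are $\beta_n\to\infty$ and optimal designs $P_n$ other than the fan. By Lemma 5(a), $\limsup H(P_n)\le Q_M$. Apply Lemma 5(b).

The de Bruijn–Erdős theorem [13] states that if proper subsets of an $M$-element set cover each pair exactly once, there are at least $M$ of them. So if there were more than one block, Lemma 4 would give
$$\sum_IQ_{|I|}>A_M\sum_I\big(|I|(|I|-1)+1\big)\ge A_M\big(M(M-1)+M\big)\ge Q_M ,$$
a contradiction.

Hence $P_n=P(\theta^n,h^n)$, where we may order the angles and take $\theta_1=h_1=h_2=0$. The limit point has $Q\le Q_M$. By Lemmas 2 and 3, it is the fan.

At the fan, the Hessian of $Q$ in the remaining variables is positive definite. Lemma 2 covers the offsets, Lemma 3 covers the angles, and the mixed terms vanish because $Q$ is even in $h$. By Lemma 5(a), for large $\beta$ the function $H$ is strictly convex on a fixed ball around the fan. It has at most one critical point there.

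The fan is a critical point for every $\beta$. The derivatives in $h$ vanish by reflection. The derivatives in the $\theta_i$ are equal by cyclic symmetry and sum to zero by rotation invariance. Since $P_n$ is also critical, it is the fan for large $n$, a contradiction. ∎

**Proof of Theorem 3.** We first show that for any $m\ge2$ distinct angles $\theta$ there is a further angle $\phi$ with
$$Q((\theta,\phi),0)-Q(\theta,0)<4cm .\tag{9}$$

As in polynomial proofs of the zone theorem [14], choose $\phi$ to maximize $|T|$, where $T(\phi)=\prod_j\sin(\phi-\theta_j)$. Bernstein's inequality $\|T''\|_\infty\le m^2\|T\|_\infty$ gives $\sum_j\csc^2(\phi-\theta_j)\le m^2$. By M. Riesz's lemma, every zero of $T$ is at distance at least $\delta=\pi/(2m)$ from $\phi$. Both facts hold for real trigonometric polynomials of degree $m$ [15, §5.1]. Thus the numbers $\omega_j=\sin^2\delta\,\csc^2(\phi-\theta_j)$ satisfy $\omega_j\le1$ and $\sum\omega_j\le\pi^2/4$.

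Put $W_*=\max_j\sqrt{\omega_j}\,W_j$. For $t\ge1$ we have $e^{-t/\omega_j}\le\omega_je^{-t}$, so the computation in Lemma 1 gives
$$\Pr(W_*^2>t)\le\frac{\pi^2s/4}{\pi^2s/4+e^t}.$$
Hence $\mathbb EW_*^2\le\log(e+\pi^2s/4)\le a+0.91$.

The left side of (9) is the expected area of the part of the new strip covered by the old ones. Write the new strip as $|x_2|<W_{m+1}$. The covered part lies in $|x_1|\le(W_*+|x_2|\cos\delta)/\sin\delta$. Its expected area is therefore at most
$$\frac{4\mathbb EW_{m+1}W_*+2a\cos\delta}{\sin\delta}\le\frac{a(4+2\cos\delta)+1.82}{\sin\delta}\le\frac{6.04a+2.03}\delta .$$
The last step uses $\delta\le\pi/4$, $\sin\delta\ge\delta-\delta^3/6$, and $2\cos\delta\le2-\delta^2+\delta^4/12$. For $s\ge10^5$ we have $a>11.5$, and $a-c<0.103$ by (4). The bound is then less than $2\pi c/\delta=4cm$, which proves (9).

Now take any $\beta_n\to\infty$ and corresponding greedy sequences. We show by induction that, along a subsequence, the first $m$ directions form $P(\theta^n,0)$, with $\theta^n$ converging to distinct angles $\theta$. The case $m=M$ then rules out a sequence of counterexamples. For $m=2$, compare with an orthogonal pair and use Lemma 5.

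For the inductive step, (9) and the greedy choice give
$$\limsup H(p_1,\dots,p_{m+1})<Q(\theta,0)+4cm .$$
In Lemma 5(b), the first $m$ indices lie in one block. If $m+1$ were outside it, there would be $m$ further blocks of size two. Each would contribute at least $Q_2=4c$, which is impossible.

So $p_{m+1}$ has a convergent offset $h^n$ from the plane of the others. Comparison with offset zero and Lemma 2 show that $h^n\to0$. By Lemmas 2 and 5(a), $H$ is strictly convex in this offset on a fixed interval around $0$ for large $n$. It is also even in the offset. Thus $h^n=0$ for large $n$. ∎

### S4. Growing Budgets

**Proof of Theorem 4(a).** Let $\langle\cdot\rangle$ denote the average over $v$. The quantity $\bar S=\langle S\rangle=sM\int_0^1e^{-\beta t^2}dt$ is the same for all designs and tends to infinity. Averaging (1) over independent uniform directions, and using the convexity of $y\mapsto e^{-ty}$ on $[0,s]$, gives
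$$\min R\le\int_0^\infty e^{-t}\exp\Big\{-\frac{\bar S}s(1-e^{-st})\Big\}dt=\frac{1+o(1)}{\bar S}.$$

For an optimal design put $V=(1+S)/(1+\bar S)$. Then $\langle V\rangle=1$, and by Cauchy–Schwarz,
$$\langle|V-1|\rangle^2\le\langle(V-1)^2/V\rangle=\langle1/V\rangle-1\to0 .$$

Let $Y$ be a spherical harmonic of even degree $l\ge2$, and let $\mathsf P_l$ be the Legendre polynomial. The Funk–Hecke formula gives
$$\langle VY\rangle=\frac{\bar S}{1+\bar S}\cdot\frac{\int_0^1e^{-\beta t^2}\mathsf P_l(t)\,dt}{\int_0^1e^{-\beta t^2}dt}\int Y\,d\nu_P .$$
The left side tends to $0$, and the middle factor tends to $\mathsf P_l(0)\ne0$. Thus $\int Y\,d\nu_P\to0$. Odd harmonics integrate to zero by symmetry. ∎

For part (b) we use the existence of Tyler's scatter matrix [16], [17]. Call a probability measure $\nu$ on $\mathbb S^2$ *spread* if it gives mass less than $1/3$ to every antipodal pair and less than $2/3$ to every great circle. For such $\nu$ there is a positive definite matrix $B$ for which $\hat p=B^{1/2}p/|B^{1/2}p|$ satisfies $\int\hat p\hat p^\intercal d\nu=\mathrm{Id}/3$. In particular,
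$$\iint\big(1-(\hat p\cdot\hat q)^2\big)\,d\nu(p)\,d\nu(q)=\tfrac23 .\tag{10}$$

**Lemma 6.** *Consider a sequence of designs with half-widths $w_i\ge0$ such that $0<\lambda=\sum_iw_i\to0$. Suppose $\frac1{2\lambda}\sum_iw_i(\delta_{p_i}+\delta_{-p_i})$ converges weakly to a spread measure $\nu$. Let $N(y)=\#\{i:|p_i\cdot y|<w_i\}$. Then*
$$\liminf\ \lambda^{-2}\int_{\mathbb S^2}(N-1)_+\,dv\ge\tfrac83 .$$

*Proof.* We use the Bang map [9], [10] in the geometry given by $B$. Discard zero widths. For sign vectors $\varepsilon$ and $y\in\mathbb R^3$, put
$$z_\varepsilon=\sum_i\frac{\varepsilon_iw_ip_i}{p_i^\intercal Bp_i},\qquad f(y)=\max_\varepsilon\,y\cdot z_\varepsilon,\qquad\Phi(y)=\max_\varepsilon\big(y\cdot z_\varepsilon+\tfrac12z_\varepsilon^\intercal Bz_\varepsilon\big).$$

If $\varepsilon$ attains $\Phi(y)$, flipping its $i$th sign shows that $\varepsilon_ip_i\cdot(y+Bz_\varepsilon)\ge w_i$. So the piecewise translation $y\mapsto y+B\nabla\Phi(y)$, defined almost everywhere, maps into $\{N=0\}$. It is injective because $B^{-1}y+\nabla\Phi(y)$ is strictly monotone.

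Let $\chi\ge0$ be a nonzero smooth radial function supported in $1\le|y|\le1+\eta$. Write $\Delta_B=\operatorname{tr}(B\nabla^2)$ and $\chi_0=\int_0^\infty\chi(r)\,dr$. Since $|\nabla\Phi|=O(\lambda)$, Taylor expansion and integration by parts give
$$\int_{N=0}\chi\ge\int\chi(y+B\nabla\Phi)\,dy=\int\chi-\int\Phi\,\Delta_B\chi+\frac12\int(B\nabla\Phi)^\intercal\nabla^2\chi\,(B\nabla\Phi)+O(\lambda^3).$$
Also $f(y)=\sum_iw_i|p_i\cdot y|/p_i^\intercal Bp_i$, so
$$\int f\,\Delta_B\chi=\sum_i2w_i\int_{p_i^\perp}\chi=\int N\chi+O(\lambda^3).$$

The convex functions $f/\lambda$ and $\Phi/\lambda$ both converge to $\int|p\cdot y|\,(p^\intercal Bp)^{-1}d\nu(p)$. Their gradients therefore converge, boundedly and almost everywhere, to
$$g(y)=\int\frac{\operatorname{sgn}(p\cdot y)\,p}{p^\intercal Bp}\,d\nu(p).$$
By the definitions, $\frac12\nabla f^\intercal B\nabla f\le\Phi-f\le\frac12\nabla\Phi^\intercal B\nabla\Phi$ almost everywhere. Hence $(\Phi-f)/\lambda^2\to\frac12g^\intercal Bg$. Using $(N-1)_+=N-1+\mathbf 1_{N=0}$, we obtain
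$$\liminf\lambda^{-2}\int(N-1)_+\chi\ge\frac12\int\big[(Bg)^\intercal\nabla^2\chi\,(Bg)-g^\intercal Bg\,\Delta_B\chi\big].\tag{11}$$

Expand the right side as a double integral over $\nu$. The operator $\partial_{Bp}\partial_{Bq}-(p^\intercal Bq)\Delta_B$ acts on a function $G(p\cdot y,q\cdot y)$ as
$$\big[(p^\intercal Bp)(q^\intercal Bq)-(p^\intercal Bq)^2\big]\,\partial_1\partial_2G .$$
For $G(t_1,t_2)=\operatorname{sgn}t_1\operatorname{sgn}t_2$, the derivative $\partial_1\partial_2G$ is four times the point mass at the origin. Parallel pairs contribute zero. After two integrations by parts, the right side of (11) equals
$$4\chi_0\iint_{p\ne\pm q}\frac{1-(\hat p\cdot\hat q)^2}{|p\times q|}\,d\nu\,d\nu\ \ge\ \tfrac83\chi_0 ,$$
where we used (10).

Finally, $N(rv)\le N(v)$ for $r\ge1$. Hence $\int(N-1)_+\chi\le(1+\eta)^2\chi_0\int_{\mathbb S^2}(N-1)_+dv$. Let $\eta\to0$. ∎

**Proof of Theorem 4(b).** We first bound $H(F_M)$ using (8). For $0<\eta<1$, the region $|x|\le\eta\sqrt\beta$ contributes at most $Q_M/\sqrt{1-\eta^2}$.

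Outside this region, the $j$th nearest central line is at distance at least $\eta\sqrt\beta\,(j-1)/M$. By (3), $D$ is at most the sum of the $y_i$ with the largest omitted. The contribution to $H(F_M)/M^2$ is therefore at most
$$\frac{2\pi s\beta}{M^2}\sum_{j\ge1}e^{-\eta^2j^2\beta/M^2}\longrightarrow0 .$$
Letting $\eta\to0$ and using Lemma 4 and (5), we get
$$\limsup\frac{H(P_n)}{M_n^2}\le\frac{2(a+c)}\pi<\frac{4c}3 .\tag{12}$$

Suppose that $\nu_{P_n}$ converges to a spread measure $\nu$ along a subsequence. Thin it so that $\sum_n1/M_n<\infty$, and put $\bar W=\mathbb E[W_1\mid E_0]>0$. For a continuous function $Y$, the variable $M_n^{-1}\sum_i(W_i-\bar W)Y(p_i)$ has second moment $O(1/M_n)$, so it tends to zero almost surely.

Apply this to a countable dense family of functions $Y$. Almost surely, $M_n^{-1}\sum_iW_i\to\bar W$, and the half-widths $w_i=W_i/\sqrt{\beta_n}$ eventually satisfy the hypotheses of Lemma 6. By (3) and Fatou's lemma,
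$$\liminf\frac{H(P_n)}{M_n^2}\ge\frac12\cdot\frac83\,\mathbb E\bar W^2=\frac{4c}3 .$$
This contradicts (12). No limit point is spread, which is the assertion. ∎
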